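\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ele}[1]{|#1|_{\mathrm{ele}}}

\title{A direct stability proof for data-driven state-feedback design\\ with Taylor polynomials and Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin, Sch\"on, and Allg\"ower showed that any solution of a certain sum-of-squares program yields a state feedback that globally asymptotically stabilizes an unknown input-affine system with a prescribed posterior probability. They assume known global bounds on the derivatives of the drift of one fixed order, a polynomial input matrix of bounded degree, sufficiently exciting data with Gaussian noise of known variance, and a flat prior on the polynomial part of the dynamics. Their proof encloses the Taylor remainder in a sector and then uses the full-block S-procedure, the dualization lemma, and another S-procedure. We give a simpler proof of the same theorem under the same assumptions. Keeping the remainder in Lagrange form, we evaluate the sum-of-squares matrix at one explicit vector. The value is minus the derivative of the Lyapunov function plus two nonpositive terms. The required estimates of the remainder and of the posterior probability are proved as well.
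\end{abstract}

\section{Introduction}

A controller computed from noisy measurements has to work for all systems that the measurements leave plausible. For a nonlinear system without known basis functions, two kinds of uncertainty must be covered: the coefficients of a finite model, and the part of the dynamics that this model omits. Sum-of-squares (SOS) conditions can handle both, but the reason why they imply stability is often spread over a chain of matrix inequalities.

For linear systems, \citet{vanWaarde} treat uncertain coefficients by a matrix S-lemma, and \citet{Umenberger} obtain the uncertainty set from a Gaussian posterior. Polynomial systems are stabilized from noisy data by \citet{GuoPoly}, by \citet{Bisoffi} using Petersen's lemma, and by \citet{Huang} using a specialized S-lemma. Taylor polynomials (TP) carry such methods over to nonpolynomial dynamics. \citet{MartinTP} bound the remainder by a polynomial sector to verify dissipativity, and \citet{GuoTaylor} design locally stabilizing feedback by a Schur complement and Petersen's lemma. The field is surveyed by \citet{Survey}.

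Global stabilization from a TP model and data with Gaussian noise is the main result of \citet[Theorem~8]{Source}. The only proof we know of is the original one. It passes from the SOS condition to a second matrix inequality by the full-block S-procedure, to a third by the dualization lemma of \citet{SchererWeiland}, and to the Lyapunov inequality by an S-procedure for the sector. Dualization enters because the SOS condition is written for the transposed system, whereas the sector constrains the system itself.

Our contribution is a proof in which this mismatch does not arise. The Lagrange remainder is a bounded matrix times a vector of monomials, and this matrix can simply be transposed. It then supplies a vector at which the quadratic form of the SOS matrix displays the Lyapunov derivative directly; see identity \eqref{Identity}. The sector, the dualization lemma, and both intermediate matrix inequalities disappear. No Schur complement, Young inequality, or Petersen lemma takes their place. The only estimate needed for the remainder in the closed loop is one Cauchy--Schwarz inequality.

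The ingredients have precedents. Closest is the proof of Theorem~2 and Corollary~1 of \citet{GuoPoly}, which evaluates an SOS matrix at a vector built from the true coefficients of a polynomial system, where there is no remainder. \citet{Source} make the same substitution for the TP coefficients. Regarding Lagrange coefficients as bounded parameters is familiar from domain-of-attraction analysis \citep{Chesi}. What we add is the observation that the same substitution works for these coefficients in the unchanged SOS condition of \citet{Source}. The probabilistic step is a condensed form of their argument and is included to make the proof complete.

Sections~\ref{SecNotation} and~\ref{SecProblem} fix the notation and the assumptions. Section~\ref{SecTP} treats the remainder, and Section~\ref{SecInference} the unknown coefficients. The theorem is proved in Section~\ref{SecDesign}, and Section~\ref{SecExample} gives an example that can be checked by hand.

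\section{Notation}\label{SecNotation}

We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\diag$ for a block diagonal matrix, and $\ele{A}$ for the matrix of absolute values of the entries of $A$. The relation $\leq$ is entrywise, while $\preceq$ and $\prec$ refer to definiteness. For $\alpha\in\mathbb{N}^n$, the symbols $|\alpha|$, $\alpha!$, $x^\alpha$, and $\partial^\alpha$ have their usual multi-index meaning. A polynomial matrix, possibly scalar, is SOS if it equals $A(x)^TA(x)$ for a polynomial matrix $A$. It is then positive semidefinite at every $x$. For $\delta\in(0,1)$, $Q_n(\delta)$ is the $\delta$-quantile of the chi-squared distribution with $n$ degrees of freedom, that is, of $\|X\|^2$ for $X\sim\mathcal{N}(0,I)$ in $\R^n$.

\section{Problem formulation}\label{SecProblem}

We adopt the setting of \citet{Source}. The unknown system is
\begin{equation}\label{System}
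\dot x=f(x)+B(x)u,\qquad x\in\R^{n_x},\ u\in\R^{n_u},
\end{equation}
where $f$ is of class $C^{k+1}$, $f(0)=0$, and $B$ is polynomial. At given points $(\tilde x_s,\tilde u_s)$, we measure
\begin{equation}\label{Data}
\dot{\tilde x}_s=f(\tilde x_s)+B(\tilde x_s)\tilde u_s+\tilde d_s,\qquad s=1,\dots,N.
\end{equation}
The task is to find from these data a feedback that makes $x=0$ globally asymptotically stable.

\begin{assum}\label{AssDeriv}
Constants $M_{i,\alpha}\geq0$ are known with $|\partial^\alpha f_i(x)|\leq M_{i,\alpha}$ for all $x\in\R^{n_x}$, $i=1,\dots,n_x$, and $|\alpha|=k+1$.
\end{assum}

\begin{assum}\label{AssDegree}
The degree of $B$ does not exceed a known number.
\end{assum}

\begin{assum}\label{AssNoise}
The vectors $\tilde d_1,\dots,\tilde d_N$ are independent samples from $\mathcal{N}(0,\sigma^2I)$, and $\sigma>0$ is known.
\end{assum}

\section{TP representation with Lagrange remainder}\label{SecTP}

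Let $\rho_1,\dots,\rho_m$ be the multi-indices of order $k+1$ for which $M_{i,\rho_j}>0$ for at least one $i$. The other derivatives of that order vanish identically. Let $M$ be the $n_x\times m$ matrix with entries $M_{ij}=M_{i,\rho_j}$, and let $\kappa_i$ be the number of nonzero entries in its $i$-th row. Define $\omega(x)\in\R^m$ and $\D=\diag(\D_1,\dots,\D_m)\succ0$ by
\begin{equation*}
\omega_j(x)=\frac{x^{\rho_j}}{\rho_j!},\qquad \D_j=\sum_{i=1}^{n_x}\kappa_iM_{ij}^2 .
\end{equation*}
If $m=0$, the corresponding blocks below are empty.

Write the TP of $f_i$ of order $k$ at the origin as ${a_i^*}^Tz_i(x)$, where $z_i$ consists of terms $x^\alpha/\alpha!$ with $1\leq|\alpha|\leq k$. By Assumption~\ref{AssDegree}, the $i$-th row of $B$ is ${b_i^*}^TG_i(x)$ for a known polynomial matrix $G_i$. The unknown coefficients are collected in $\Theta^*\in\R^{n_\Theta}$, so that $\begin{bmatrix}{a_i^*}^T&{b_i^*}^T\end{bmatrix}^T=S_i\Theta^*$ with known matrices $S_i$. The choice of $z_i$, $G_i$, and $S_i$ may reflect coefficients that are known to vanish or to coincide. Let $Z(x,u)$ be the matrix with $i$-th row
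\begin{equation*}
\begin{bmatrix}z_i(x)\\G_i(x)u\end{bmatrix}^TS_i .
\end{equation*}

Taylor's theorem \citep{Apostol} states that, for each $x$ and $i$, the remainder of $f_i$ equals $\sum_{|\alpha|=k+1}\partial^\alpha f_i(\nu_ix)\,x^\alpha/\alpha!$ for some $\nu_i\in[0,1]$. With $\Lambda_{ij}(x)=\partial^{\rho_j}f_i(\nu_ix)$ and Assumption~\ref{AssDeriv}, this reads
\begin{equation}\label{Lagrange}
f(x)+B(x)u=Z(x,u)\Theta^*+R(x),\qquad R(x)=\Lambda(x)\omega(x),\qquad \ele{\Lambda(x)}\leq M.
\end{equation}
We use $\Lambda(x)$ only pointwise, so it need not depend continuously on $x$. The weights $\D_j$ come from the sector bound of \citet[Lemma~1]{MartinTP}. In place of that bound, we estimate the transpose of $\Lambda$.

\begin{lem}\label{LemTranspose}
If $\ele{\Lambda}\leq M$, then $\Lambda\D^{-1}\Lambda^T\preceq I$.
\end{lem}

\begin{proof}
Let $g\in\R^{n_x}$. By the Cauchy--Schwarz inequality,
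\begin{equation*}
(\Lambda^Tg)_j^2=\Bigg(\sum_{i:\,M_{ij}>0}\sqrt{\kappa_i}\,\Lambda_{ij}\,\frac{g_i}{\sqrt{\kappa_i}}\Bigg)^{2}\leq\D_j\sum_{i:\,M_{ij}>0}\frac{g_i^2}{\kappa_i}.
\end{equation*}
Divide by $\D_j$ and sum over $j$. Each index $i$ occurs $\kappa_i$ times, so the total is at most $\|g\|^2$.
\end{proof}

\section{Gaussian inference of the coefficients}\label{SecInference}

The Bayesian model is that of \citet[Section~5.2]{Source}, which builds on \citet{Umenberger}. Abbreviate $Z_s=Z(\tilde x_s,\tilde u_s)$.

\begin{assum}\label{AssBayes}
The data satisfy $\sum_{s=1}^NZ_s^TZ_s\succ0$. The prior density of $\Theta^*$ is constant, and the remainder $R$ is unknown but deterministic.
\end{assum}

From the data, compute
\begin{equation*}
\Xi=\sigma^2\Big(\sum_{s}Z_s^TZ_s\Big)^{-1},\quad H_s=\sigma^{-2}\Xi Z_s^T,\quad \hat\mu=\sum_sH_s\dot{\tilde x}_s,\quad \ell=2\sum_s\ele{H_s}\,M\,\ele{\omega(\tilde x_s)},
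\end{equation*}
and replace any zero entry of $\ell$ by a positive number. Fix $\delta\in(0,1)$ and put $Q=Q_{n_\Theta}(\delta)$. The set-membership of \citet[Theorem~7]{Source} is specified by a matrix $\Delta_1\succ0$, a vector $\Delta_2\in\R^{n_\Theta}$, and scalars $\eta_0,\dots,\eta_{n_\Theta}\geq0$ with
\begin{equation}\label{Outer}
\begin{bmatrix}\Delta_1&0&\Delta_2\\0&0&0\\\Delta_2^T&0&\Delta_3\end{bmatrix}
\preceq
\begin{bmatrix}0&0&0\\0&W&-W\hat\mu\\0&-\hat\mu^TW&\hat\mu^TW\hat\mu-\sum_{i=1}^{n_\Theta}\eta_i\end{bmatrix}
+\eta_0\begin{bmatrix}\Xi^{-1}&-\Xi^{-1}&0\\-\Xi^{-1}&\Xi^{-1}&0\\0&0&-Q\end{bmatrix},
\end{equation}
where $\Delta_3=\Delta_2^T\Delta_1^{-1}\Delta_2-1$ and $W=\diag(4\eta_1/\ell_1^2,\dots,4\eta_{n_\Theta}/\ell_{n_\Theta}^2)$. We need only the sign of the scalar function
\begin{equation*}
q(\Theta)=\Theta^T\Delta_1\Theta+2\Delta_2^T\Theta+\Delta_3 .
\end{equation*}

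\begin{lem}\label{LemPosterior}
Under Assumptions~\ref{AssDeriv}--\ref{AssNoise} and~\ref{AssBayes} and condition \eqref{Outer}, $q(\Theta^*)\leq0$ holds with posterior probability at least $\delta$.
\end{lem}

\begin{proof}
Let $\mu=\hat\mu-\sum_sH_sR(\tilde x_s)$. By \eqref{Lagrange}, $\ele{\mu-\hat\mu}\leq\ell/2$. By \eqref{Data} and Bayes' rule, the posterior density at $\Theta$ is proportional to
\begin{equation*}
\exp\Big(-\frac1{2\sigma^2}\sum_s\|\dot{\tilde x}_s-R(\tilde x_s)-Z_s\Theta\|^2\Big)\ \propto\ \exp\Big(-\frac12\Theta^T\Xi^{-1}\Theta+\Theta^T\Xi^{-1}\mu\Big).
\end{equation*}
Thus the posterior is $\mathcal{N}(\mu,\Xi)$. Evaluating the quadratic forms in \eqref{Outer} at $(\Theta^*,\mu,1)$ gives
\begin{equation*}
q(\Theta^*)\leq\sum_{i=1}^{n_\Theta}\eta_i\Big(\frac{4(\mu_i-\hat\mu_i)^2}{\ell_i^2}-1\Big)+\eta_0\Big(\|\Xi^{-1/2}(\Theta^*-\mu)\|^2-Q\Big).
\end{equation*}
The sum is nonpositive. The last bracket is nonpositive with posterior probability $\delta$, because $\Xi^{-1/2}(\Theta^*-\mu)\sim\mathcal{N}(0,I)$.
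\end{proof}

The design theorem takes a solution of \eqref{Outer} as given, but one is easy to write down. Set $\eta_0=\dots=\eta_{n_\Theta}=1/(n_\Theta+Q)$, $\Delta_1=\beta I$, and $\Delta_2=-\beta\hat\mu$, where $\beta>0$ satisfies $2\beta I\preceq W$ and $2\beta I\preceq\eta_0\Xi^{-1}$. At a vector $(\theta,\theta',t)$, put $a=\theta-\theta'$ and $b=\theta'-t\hat\mu$. The quadratic form on the right of \eqref{Outer} then exceeds the one on the left by
\begin{equation*}
\eta_0a^T\Xi^{-1}a+b^TWb-\beta\|a+b\|^2\geq\beta\|a-b\|^2\geq0.
\end{equation*}

\section{Data-driven state-feedback design}\label{SecDesign}

We now state and prove the theorem. Afterwards, we record two further consequences of the computation.

\subsection{Global stabilization}

Let $z(x)\in\R^{n_z}$ be a vector of monomials with $z(0)=0$ whose first $n_x$ entries form $x$, and let $J=\partial z/\partial x$. Choose polynomial matrices $F_i$ and $\Omega$ with $z_i=F_iz$ and $\omega=\Omega z$. The decision variables are a constant $n_z\times n_z$ matrix $P$, a polynomial $n_u\times n_z$ matrix $K$, and polynomials $\tau_0,\dots,\tau_{n_x}$. With
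\begin{equation*}
L_i=\begin{bmatrix}F_iP\\G_iK\end{bmatrix}^TS_i,\qquad L=\begin{bmatrix}L_1&\cdots&L_{n_x}\end{bmatrix},\qquad \T=\diag(\tau_1,\dots,\tau_{n_x}),
\end{equation*}
the matrix in equation (16) of \citet{Source} is $\Psi=\Psi_1+\Psi_2+\Psi_3$, one summand for each diagonal block of its middle factor:
\begin{align*}
\Psi_1&=\begin{bmatrix}0&-P\Omega^T&-L\\I&0&0\end{bmatrix}^T\begin{bmatrix}0&I\\I&0\end{bmatrix}\begin{bmatrix}0&-P\Omega^T&-L\\I&0&0\end{bmatrix},\\
\Psi_2&=\begin{bmatrix}-J^T&0&0\\0&I&0\end{bmatrix}^T\begin{bmatrix}-\tau_0I&0\\0&\tau_0\D^{-1}\end{bmatrix}\begin{bmatrix}-J^T&0&0\\0&I&0\end{bmatrix},\\
\Psi_3&=\begin{bmatrix}-J^T&0&0\\0&0&I\end{bmatrix}^T\begin{bmatrix}\T\otimes\Delta_3&-(\T\otimes\Delta_2)^T\\-\T\otimes\Delta_2&\T\otimes\Delta_1\end{bmatrix}\begin{bmatrix}-J^T&0&0\\0&0&I\end{bmatrix}.
\end{align*}
The three block columns have widths $n_z$, $m$, and $n_xn_\Theta$.

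\begin{thm}[{\citealp[Theorem~8]{Source}}]\label{ThmMain}
Let Assumptions~\ref{AssDeriv}--\ref{AssNoise} and~\ref{AssBayes} hold, and let $\Delta_1,\Delta_2,\Delta_3$ be as in \eqref{Outer}. Suppose that $P\succ0$ and that, for some $\epsilon,\epsilon_\tau>0$, the matrix $\Psi-\epsilon I$ and the polynomials $\tau_i-\epsilon_\tau$, $i=0,\dots,n_x$, are SOS. Then, with posterior probability at least $\delta$, the feedback $u=K(x)P^{-1}z(x)$ makes the origin of \eqref{System} globally asymptotically stable.
\end{thm}

\begin{proof}
By Lemma~\ref{LemPosterior}, it suffices to prove global asymptotic stability when $q(\Theta^*)\leq0$. Let $V=z^TP^{-1}z$. Fix $x$ and put
\begin{equation*}
v=P^{-1}z,\qquad g=J^Tv,\qquad \xi=\begin{bmatrix}v\\\Lambda^Tg\\g\otimes\Theta^*\end{bmatrix}.
\end{equation*}
Then $u=Kv$ and $\nabla V=2g$, so \eqref{Lagrange} gives $\dot V=2g^T(Z(x,u)\Theta^*+\Lambda\omega)$ in closed loop. Since $Pv=z$, we have $v^TP\Omega^T=\omega^T$, and $v^TL_i$ is the $i$-th row of $Z(x,u)$. Hence
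\begin{align*}
\xi^T\Psi_1\xi&=-2\omega^T\Lambda^Tg-2\sum\nolimits_ig_i\,v^TL_i\Theta^*=-\dot V,\\
\xi^T\Psi_2\xi&=\tau_0\,g^T(\Lambda\D^{-1}\Lambda^T-I)g,\\
\xi^T\Psi_3\xi&=\sum\nolimits_i\tau_ig_i^2\big(\Delta_3+2\Delta_2^T\Theta^*+{\Theta^*}^T\Delta_1\Theta^*\big),
\end{align*}
with sums over $i=1,\dots,n_x$. Adding the three lines yields
\begin{equation}\label{Identity}
\dot V=-\xi^T\Psi\xi+\tau_0\,g^T(\Lambda\D^{-1}\Lambda^T-I)g+q(\Theta^*)\,g^T\T g .
\end{equation}
All $\tau_i$ are nonnegative, so the last two terms are nonpositive by Lemma~\ref{LemTranspose} and $q(\Theta^*)\leq0$. As $\Psi\succeq\epsilon I$, we obtain $\dot V\leq-\epsilon\|\xi\|^2\leq-\epsilon\|v\|^2$.

Let $\lambda$ be the largest eigenvalue of $P$. Then $V=v^TPv\leq\lambda\|v\|^2$ and $\|x\|^2\leq\|z\|^2\leq\lambda V$. Every solution of the closed loop, whose vector field is $C^1$, therefore satisfies
\begin{equation}\label{Decay}
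\|x(t)\|^2\leq\lambda\,V(x(0))\,e^{-\epsilon t/\lambda}
\end{equation}
for $t\geq0$ as long as it exists. Thus solutions are bounded, exist for all $t\geq0$, and tend to zero. Stability also follows from \eqref{Decay}, since $V$ is continuous and $V(0)=0$.
\end{proof}

The first and third components of $\xi$ are those of the polynomial case in \citet{GuoPoly}. The simplification lies in the second. \citet{Source} leave that component free and retain a matrix inequality in $\tau_0$ and $\D^{-1}$, their (17). They dualize it into one in $1/\tau_0$ and $\D$, their (18), in order to apply the sector bound on $R$. The choice $\Lambda^Tg$ instead puts the actual remainder into $\xi^T\Psi_1\xi$, and no further matrix inequality is needed.

\subsection{Extensions of Theorem~\ref{ThmMain}}

Although their theorem concerns the true system, the proof of \citet{Source} covers all systems $\dot x=Z(x,u)\Theta+R(x)$ with $\|R\|^2\leq\omega^T\D\omega$ and
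\begin{equation}\label{Primal}
\begin{bmatrix}I\\\Theta^T\end{bmatrix}^T\begin{bmatrix}-\Delta_1&\Delta_2\\\Delta_2^T&-\Delta_3\end{bmatrix}^{-1}\begin{bmatrix}I\\\Theta^T\end{bmatrix}\preceq0 .
\end{equation}
So does ours. For such an $R$, take $\Lambda=R\,\omega^T\D/(\omega^T\D\omega)$ where $\omega\neq0$. Then $\Lambda\omega=R$ and $\Lambda\D^{-1}\Lambda^T=RR^T/(\omega^T\D\omega)\preceq I$, which are the only properties of $\Lambda$ used to derive \eqref{Decay}. Where $\omega=0$, take $\Lambda=0$. For the coefficients, put $c=-\Delta_1^{-1}\Delta_2$. Multiplication confirms that
\begin{equation*}
\begin{bmatrix}-\Delta_1&\Delta_2\\\Delta_2^T&-\Delta_3\end{bmatrix}^{-1}=\begin{bmatrix}cc^T-\Delta_1^{-1}&-c\\-c^T&1\end{bmatrix},
\end{equation*}
so \eqref{Primal} says $(\Theta-c)(\Theta-c)^T\preceq\Delta_1^{-1}$. With $y=\Delta_1^{1/2}(\Theta-c)$, this is $yy^T\preceq I$, or equivalently $q(\Theta)=\|y\|^2-1\leq0$. Hence \eqref{Identity} applies with $\Theta$ in place of $\Theta^*$, and \eqref{Decay} holds along every closed-loop solution of every system in this family.

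The hypotheses of Theorem~\ref{ThmMain} also imply a stronger conclusion. If $n_z>n_x$, there is a $w\neq0$ with $J(x)^Tw=0$. The quadratic forms of $\Psi_1$, $\Psi_2$, and $\Psi_3$ all vanish at $(w,0,0)$, contradicting $\Psi\succeq\epsilon I$. The SOS condition can therefore hold only for $z(x)=x$. Consequently $V$ is quadratic, and \eqref{Decay} gives global exponential stability with posterior probability at least $\delta$.

\section{Numerical example}\label{SecExample}

Consider the scalar system $\dot x=\sin x+u$ with $k=1$, $M=1$, and $Z(x,u)=\begin{bmatrix}x&u\end{bmatrix}$, so that $\omega=x^2/2$ and $\D=1$. Let $\sigma=0.01$, and let the two samples $(\dot{\tilde x}_s,\tilde x_s,\tilde u_s)$ be $(0.2,\,0.1,\,0.1)$ and $(0,\,0.1,\,-0.1)$. They give $\Xi^{-1}=200I$, $\hat\mu=(1,1)$, and $\ell=(0.1,0.1)$. For $\delta=1-e^{-4}\approx0.98$, we have $Q=8$. The explicit solution of \eqref{Outer} with $\beta=10$ is $\eta_i=0.1$, $\Delta_1=10I$, $\Delta_2=(-10,-10)$, and $\Delta_3=19$.

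Take $z=x$, $\Omega=x/2$, $P=1$, $\tau_0=1$, $\tau_1=p/10$, and $K=-p$, where $p=5+x^2$. Then
\begin{equation*}
\Psi=\begin{bmatrix}1.9p-1&-x/2&-1-p&0\\-x/2&1&0&0\\-1-p&0&p&0\\0&0&0&p\end{bmatrix},
\end{equation*}
and for every $w\in\R^4$,
\begin{equation*}
w^T(\Psi-\tfrac12I)w=\tfrac12(4w_1-3w_3)^2+\tfrac12(xw_1-w_2)^2+x^2(w_1-w_3)^2+\tfrac25x^2w_1^2+(\tfrac92+x^2)w_4^2 .
\end{equation*}
Theorem~\ref{ThmMain} thus applies with $\epsilon=\epsilon_\tau=1/2$ and yields the feedback $u=-5x-x^3$.

\section{Conclusion}

We reproved the global stabilization theorem of \citet{Source} under its original assumptions. With the Taylor remainder kept in Lagrange form, the decrease of the Lyapunov function is read off from the single identity \eqref{Identity}. Its two uncertainty terms are controlled by the Cauchy--Schwarz inequality and by the Gaussian posterior. The remainder multiplier enters only through the sign of $\xi^T\Psi_2\xi$, so it may be worthwhile to study multipliers that make fuller use of the entrywise bounds on $\Lambda$.

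\begin{thebibliography}{99}

\bibitem[Apostol(1974)]{Apostol}
T.~M. Apostol. \emph{Mathematical Analysis}. 2nd edition, Addison-Wesley, 1974.

\bibitem[Bisoffi et~al.(2022)]{Bisoffi}
A.~Bisoffi, C.~De~Persis, and P.~Tesi. Data-driven control via Petersen's lemma. \emph{Automatica}, 145:110537, 2022.

\bibitem[Chesi(2009)]{Chesi}
G.~Chesi. Estimating the domain of attraction for non-polynomial systems via LMI optimizations. \emph{Automatica}, 45(6):1536--1541, 2009.

\bibitem[Guo et~al.(2022a)]{GuoPoly}
M.~Guo, C.~De~Persis, and P.~Tesi. Data-driven stabilization of nonlinear polynomial systems with noisy data. \emph{IEEE Transactions on Automatic Control}, 67(8):4210--4217, 2022a. arXiv:2011.07833.

\bibitem[Guo et~al.(2022b)]{GuoTaylor}
M.~Guo, C.~De~Persis, and P.~Tesi. Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion. arXiv:2209.01071, 2022b.

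\bibitem[Huang et~al.(2025)]{Huang}
H.~Huang, M.~K. Camlibel, R.~Carloni, and H.~J. van Waarde. Feedback stabilization of polynomial systems: From model-based to data-driven methods. arXiv:2505.14457, 2025.

\bibitem[Martin and Allg\"ower(2021)]{MartinTP}
T.~Martin and F.~Allg\"ower. Data-driven system analysis of nonlinear systems using polynomial approximation. arXiv:2108.11298, 2021.

\bibitem[Martin et~al.(2022)]{Source}
T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower. Gaussian inference for data-driven state-feedback design of nonlinear systems. arXiv:2211.05639, 2022.

\bibitem[Martin et~al.(2023)]{Survey}
T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower. Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey. \emph{Annual Reviews in Control}, 56:100911, 2023.

\bibitem[Scherer and Weiland(2000)]{SchererWeiland}
C.~W. Scherer and S.~Weiland. \emph{Linear Matrix Inequalities in Control}. Lecture notes, Dutch Institute of Systems and Control, 2000.

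\bibitem[Umenberger et~al.(2019)]{Umenberger}
J.~Umenberger, M.~Ferizbegovic, T.~B. Sch\"on, and H.~Hjalmarsson. Robust exploration in linear quadratic reinforcement learning. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[van Waarde et~al.(2022)]{vanWaarde}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi. From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma. \emph{IEEE Transactions on Automatic Control}, 67(1):162--175, 2022.

\end{thebibliography}

\end{document}
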